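\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\rem}{\medskip\noindent{\bf Remarks.}}

\begin{document}

\title{Mutual Incoherence Gives Restricted Isometry at Linear Sparsity
after Random Deletion of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how much restricted isometry can be obtained from
mutual incoherence. For a matrix with $n$ rows, coherence of order
$n^{-1/2}$ guarantees recovery only up to sparsity of order $\sqrt n$.
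We show that deleting an arbitrarily small random fraction of the
columns removes this barrier entirely. Keep each column of such a tight
frame, of bounded redundancy $L$, with probability $\rho<1$. The
resulting matrix has the restricted isometry property at sparsity $cn$,
with no logarithmic loss. Up to an arbitrarily small error, its
restricted eigenvalues lie between the roots of
$\mu^2-(2+\rho(L-2))\mu+1-\rho$, and these bounds are attained for every
integer $L\ge2$. For $L=2$ the sharp restricted isometry constant is
$\sqrt\rho$. As a consequence, random submatrices of bounded orthogonal
matrices satisfy Kashin's inequality, which can fail if only rows are
sampled. For unbounded redundancy, we show that every matrix with
coherence $O(n^{-1/2})$ has large random submatrices for which $\ell_1$
minimization recovers all sparse signals up to the optimal order of
sparsity.
\end{abstract}

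\section{Introduction}

A central task in compressed sensing and in high dimensional regression
is to reconstruct a sparse vector $\beta\in\R^p$ from
\begin{equation}\label{model}
y=F\beta+z,
\end{equation}
where $F\in\R^{n\times p}$ is known, $n<p$, and the error $z$ is zero,
bounded or Gaussian. The standard estimators minimize $\|\gamma\|_1$
subject to one of the constraints
\[
(P)\ \ F\gamma=y,\qquad (P_1)\ \ \|y-F\gamma\|_2\le\epsilon,\qquad
(DS)\ \ \|F^T(y-F\gamma)\|_\infty\le\lambda .
\]
The last is the Dantzig selector of Cand\`es and Tao \cite{CT07}.

Two conditions on $F$ are commonly used to analyze these methods. The
{\it restricted isometry property} (RIP) \cite{CT05} asks that $F$
distort the length of every $k$-sparse vector by a bounded factor.
Gaussian matrices have it for $k$ of order $n/\log(ep/n)$, which is the
best possible order. The {\it mutual incoherence property} (MIP)
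\cite{DET} asks only that the inner products between the normalized
columns be bounded by a small number $M$. It is easy to check, and many
explicit matrices with fast transforms have $M$ of order $n^{-1/2}$.

Cai, Xu and Zhang \cite{CXZ} connected the two conditions through the
bound $\delta_k\le(k-1)M$ on the restricted isometry constant, and used
it to enlarge the support that can be recovered under the MIP. This
route ends at $k<(1+1/M)/2$, which is sharp \cite{CWX}. So the MIP
certifies sparsity $\sqrt n$, while the RIP can reach a constant
multiple of $n$ when $p/n$ is bounded. The gap is real: the union of the
identity and a Walsh--Hadamard matrix, and the Steiner equiangular tight
frames \cite{FMT}, contain $O(\sqrt n)$ linearly dependent columns.

Earlier work has gone past $\sqrt n$ in three ways. One is to make the
signal random. Incoherent tight frames recover signals with random
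support and signs up to sparsity $n/\log p$ \cite{Tropp,CP}, and linear
sparsity and phase transitions for structured matrices have recently
been obtained in the same average-case spirit \cite{Chen,Proj}. Another
is to use special algebraic constructions, which give the RIP at
sparsity $n^{1/2+\varepsilon}$ \cite{BDFKK} and $n^{2/3-o(1)}$
\cite{KM}. The third is to sample rows of a bounded orthogonal matrix.
This gives the RIP up to powers of $\log p$ \cite{RV,Bourgain,HR}. Some
logarithmic loss is unavoidable there \cite{BLLMR}, even when a fixed
proportion of the rows is kept \cite{Tal}.

In this paper we start from an arbitrary incoherent matrix and keep each
column independently with probability $\rho<1$, for instance
$\rho=0.99$. The choice is made once, and the guarantees then hold for
all signals. Suppose that $\|F\|^2\le L$ and $M=O(p^{-1/2})$, as is the
case for an optimally incoherent tight frame of bounded redundancy. Our
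main result says that, with high probability, every $cp$-sparse vector
$u$ on the retained columns satisfies
\[
(\mu_--\eta)\|u\|_2^2\le\|Fu\|_2^2\le(\mu_++\eta)\|u\|_2^2 .
\]
Here $\eta>0$ is arbitrary, $c>0$ does not depend on the dimension, and
$0<\mu_-<1<\mu_+$ are the roots of
\begin{equation}\label{roots}
\mu^2-\big(2+\rho(L-2)\big)\mu+1-\rho=0 .
\end{equation}
Both constants are best possible for every integer $L\ge2$. Thus the
obstructions at sparsity $\sqrt n$ are fragile, and once they are broken
the MIP yields the RIP at the largest possible order.

The theorem implies that a random submatrix of a Hadamard or discrete
cosine matrix, with fixed proportions of rows and columns, has a bounded
restricted condition number at linear sparsity. A second theorem treats
unbounded redundancy and reaches the optimal order of sparsity for exact
recovery. The set of retained columns is random throughout, so we do not
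obtain explicit matrices.

Section \ref{sec:prelim} fixes notation and gives three elementary
tools. The main theorem is proved in Section \ref{sec:rip}. Exact
recovery is treated in Section \ref{sec:noiseless}, bounded error in
Section \ref{sec:bounded} and Gaussian noise in Section
\ref{sec:gauss}. Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

We begin with notation and then give the estimates on which the proofs
rest.

For $v\in\R^p$ and $J\subset\{1,\dots,p\}$, let $v_J$ be $v$ with the
entries outside $J$ replaced by zero. As in \cite{CXZ}, $v_{\max(k)}$
keeps the $k$ entries of largest absolute value, and
$v_{-\max(k)}=v-v_{\max(k)}$. The entrywise product is written
$x\circ y$. The constant $\delta_k$ of a matrix $F$ is the least $\delta$
such that $|\,\|Fu\|_2^2-\|u\|_2^2|\le\delta\|u\|_2^2$ for all $k$-sparse
$u$.

The columns $f_1,\dots,f_p$ of $F$ have unit length. We put $G=F^TF$ and
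$H=G-I$, and let $M$ be a number such that
\[
\max_{i,j}|H_{ij}|\le M,\qquad M\ge p^{-1/2}.
\]
By the Welch bound, the second inequality is automatic when $p\ge2n$.
The operator norm satisfies $\|F\|^2\ge p/n$, with equality for tight
frames.

Fix $0<\rho<1$. The random set $\Omega$ contains each index
independently with probability $\rho$. We write $F_\Omega$ for the
submatrix of retained columns, and say that $v$ is {\it on} $\Omega$ if
$v=v_\Omega$. Let $\xi_j={\bf 1}\{j\in\Omega\}-\rho$ and
$\Delta={\rm diag}(\xi)$, so that $v_\Omega=\rho v+\Delta v$.

Sparsity will be measured by the function
\[
\omega(m)=mM^2\ell(m)^2,\qquad \ell(m)=2+\max\{0,\log(p/m)\},\qquad m>0 .
\]
It is increasing, and
\begin{equation}\label{scale}
\omega(\theta m)\le\theta\,\omega(m)\quad(\theta\ge1),\qquad
\omega(\theta m)\le4\sqrt\theta\,\omega(m)\quad(\theta\le1).
\end{equation}
The second bound holds because
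$1+\frac12\log(1/\theta)\le2\theta^{-1/4}$. If $M=K/\sqrt p$, then
$\omega(k)$ depends only on $K$ and $k/p$, and tends to zero with $k/p$.

Our first tool says that $Hx$ can be described approximately with few
bits. It is a form of Maurey's empirical method \cite{Carl,RV}. As in
\cite{HR}, a small exceptional set of coordinates is allowed.

\begin{prop}\label{prop:net}
Let $m,\tau>0$. There is a set $\cN\subset\R^p$ with
$\log|\cN|\le5m\,\omega(m)$ such that every $x$ with $\|x\|_1\le m\tau$
has an approximant $\hat x\in\cN$ satisfying
\[
|\langle v,H(x-\hat x)\rangle|\le\tau\|v\|_1+\tau\sqrt m\,\|v\|_2
\qquad\mbox{for all }v\in\R^p .
\]
\end{prop}

\pf{Proposition \ref{prop:net}}
If $mM\le1$, take $\cN=\{0\}$. Otherwise put $\ell=\ell(m)$ and
$N=\lceil2\ell m^2M^2\rceil\le\frac52\ell m^2M^2$. Let $\cN$ consist of
all averages of $N$ vectors from $\{0,\pm m\tau e_1,\dots,\pm m\tau
e_p\}$. Since $M^2\ge1/p$, we have $2p/N\le p^2/(2m^2)$. Hence
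\[
\log|\cN|\le\log\binom{2p+N}{N}\le N\log(e+2ep/N)\le2\ell N\le5m\,\omega(m).
\]
Let $\hat x$ be the average of $N$ independent vectors, each equal to
$m\tau\,{\rm sign}(x_i)e_i$ with probability $|x_i|/(m\tau)$ and to zero
with the remaining probability. Put $d=H(x-\hat x)$. Hoeffding's
inequality gives $\Pr(|d_j|>t)\le2\exp(-\ell t^2/\tau^2)$, so
\[
\E(|d_j|-\tau)_+^2\le2e^{-\ell}\int_0^\infty2s\,e^{-\ell s^2/\tau^2}ds
\le\tau^2m/p .
\]
For some outcome, $d$ is therefore the sum of a vector with entries at
most $\tau$ in absolute value and a vector of length at most
$\tau\sqrt m$. \qed

\medskip
The second tool says that a short description of $\Omega$ has little
effect on convex functions of $\xi$. We use the following concentration
inequality of Talagrand and Ledoux \cite[Theorem 6.10]{BLM}: if $f$ is
convex and $b$-Lipschitz for the Euclidean norm, then
$\Pr(f(\xi)>\E f(\xi)+t)\le\exp(-t^2/(2b^2))$ for $t>0$.

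\begin{prop}\label{prop:cond}
Let $\cE$ be an event, and let $Z$ be a function of $\Omega$ that takes
at most $D$ values on $\cE$. For each value $\zeta$, let $f_\zeta$ be
convex and $b$-Lipschitz, with unconditional mean
$\bar f_\zeta=\E f_\zeta(\xi)$. Then
\[
\E\big[f_Z(\xi)-\bar f_Z\mid\cE\big]\le
b\Big(\sqrt{2\log(D/\Pr(\cE))}+2\Big).
\]
\end{prop}

\pf{Proposition \ref{prop:cond}}
By a union bound, the conditional probability that
$f_Z(\xi)-\bar f_Z>t$ is at most
$\min\{1,De^{-t^2/(2b^2)}/\Pr(\cE)\}$. Integrate over $t>0$. \qed

\medskip
The third tool is a potential function. It lets contributions from
different scales add in squares.

\begin{prop}\label{prop:W}
Let $1\le k\le p$. There is a convex $1$-Lipschitz function
$W:\R^p\to[0,\infty)$ with $W(0)=0$ such that, for all fixed
$S,x\in\R^p$,
\begin{eqnarray}
\E\,W\big(S+H(\xi\circ x)\big)&\le&W(S)+\sqrt{\omega(k)}\,\|x\|_2^2,
\label{W1}\\
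\sup\big\{\langle v,S\rangle:\|v\|_1\le\sqrt k,\ \|v\|_2\le1\big\}
&\le&W(S)+\sqrt{\omega(k)} .\label{W2}
\end{eqnarray}
\end{prop}

We prove Proposition \ref{prop:W} in the Appendix.

\section{From Mutual Incoherence to Restricted Isometry}\label{sec:rip}

The known connection between the two properties is the following.

\begin{thm}[Cai, Xu and Zhang \cite{CXZ}]\label{thm:cxz}
For every $k\ge1$, $\delta_k\le(k-1)M$.
\end{thm}

This is informative only when $kM$ is bounded. For $F_\Omega$, it is
enough that $\omega(k)$ be small.

\begin{thm}\label{thm:main}
Let $L>1$, $0<\rho<1$ and $\eta>0$, and let $\mu_-<\mu_+$ be the roots
of (\ref{roots}). There is $c=c(L,\rho,\eta)>0$ with the following
property. Suppose that $\|F\|^2\le L$ and that $1\le k\le p$ satisfies
\[
kM^2\log^2(e^2p/k)\le c .
\]
Then, with probability at least $1-\exp(-M^{-1/2})$, every $k$-sparse
vector $u$ on $\Omega$ obeys
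\begin{equation}\label{rip}
(\mu_--\eta)\|u\|_2^2\le\|Fu\|_2^2\le(\mu_++\eta)\|u\|_2^2 .
\end{equation}
In particular, if $M=K/\sqrt p$, then (\ref{rip}) holds for all
$k\le c'p$, where $c'>0$ depends only on $K,L,\rho,\eta$.
\end{thm}

The proof treats a violating vector as a function of $\Omega$. At each
scale of magnitudes we reveal a short description of it, and split it
into a conditional mean $\psi$ and a remainder $\phi$. The remainder
does not interact with itself through $H$, while $\psi$ carries too
little information to avoid the deleted columns. These two facts reduce
the problem to two dimensions. Conditioning in order to remove
correlations is in the spirit of \cite{BRS}, and the short descriptions
play the role of the fingerprints in \cite{KW}.

\pf{Theorem \ref{thm:main}}
Let $r\ge\max\{2,1/\eta\}$ be a large integer. We choose $r$ first and
then $c\le1/r$. Constants $C$ depend only on $L$ and $\rho$, and
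constants $C_r$ may also depend on $r$. If $kM\le1/r$, the result
follows from Theorem \ref{thm:cxz}. So assume that $kM>1/r$. Since
$kM^2\le\omega(k)\le c$, we have $M\le rc\le1$ and $k\le M^{-2}$. Note
that $-I\preceq H\preceq(L-1)I$, so $\|H\|\le L$.

Suppose the conclusion is false. Then one of the two inequalities in
(\ref{rip}) fails on an event $\cE$ with
$\Pr(\cE)\ge\frac12\exp(-M^{-1/2})$. For each outcome in $\cE$, select a
$k$-sparse unit vector $u$ on $\Omega$ that violates this inequality.
For the rest of the proof, $\E$ denotes expectation conditional on
$\cE$, and
\[
[x,x']=\E\langle x,x'\rangle .
\]
We write $X\approx X'$ if $|X-X'|\le Cr^{-1/4}+C_rc^{1/16}$. We shall
show that $[u,Gu]$ lies in $[\mu_-,\mu_+]$ up to an error of this size.
For large $r$ and small $c$, this is a contradiction.

\step{Step 1. Separating the scales.}
Put $g_t=4^tr$ for $t\ge0$. Define $\kappa_1=k^{-1/2}$ and
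$\kappa_{t+1}=g_t^r\kappa_t$. For $t\ge1$, divide
$(\kappa_t,\kappa_{t+1}]$ into $r$ intervals whose endpoints have ratio
$g_t$. Let $(b_t,a_t]$ be the one for which
$\E\sum_ju_j^2{\bf 1}\{|u_j|\in(b_t,a_t]\}$ is smallest, and put
$a_0=k^{-1/2}$. These numbers are not random, and for $t\ge0$ they
satisfy
\begin{equation}\label{ab}
a_{t+1}=g_{t+1}b_{t+1},\qquad a_t\le b_{t+1}\le g_{t+1}^{2r}a_t,\qquad
a_t\ge2^{t^2}k^{-1/2}.
\end{equation}
Let $T$ be the least $t$ with $a_t^2\ge rM$. Then $T\ge1$, and
$2^{(T-1)^2}\le a_{T-1}\sqrt k\le\sqrt{r/M}$. Hence
$g_T^{2r}\le C_r2^{(T-1)^2/4}\le C_rM^{-1/8}$, and
\begin{equation}\label{bT}
\sum_{t<T}b_{t+1}\le2b_T\le C_rM^{3/8}.
\end{equation}

Let $w_0$ keep the entries of $u$ with $|u_j|\le b_1$. For $0<t<T$, let
$w_t$ keep those with $a_t<|u_j|\le b_{t+1}$, and let $w_T$ keep those
with $|u_j|>a_T$. Put $w=\sum_tw_t$. The choice of the gaps gives
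$[u-w,u-w]\le1/r$, so
\begin{equation}\label{uw}
[w,w]\approx1,\qquad[w,Gw]\approx[u,Gu].
\end{equation}
Moreover,
\begin{equation}\label{wt}
\|w_t\|_\infty\le b_{t+1}\quad(t<T),\qquad
\sum_{s\ge t}\|w_s\|_1\le1/a_t\quad(t\le T).
\end{equation}

Different scales are nearly orthogonal. Let $(v_t)$ and $(v'_t)$ be two
families whose $t$-th members have $\ell_1$ norm at most $2/a_t$ and,
for $t<T$, have $\ell_\infty$ norm at most $2b_{t+1}$. Then
\begin{equation}\label{cross}
\sum_{s\ne t}\|v_s\circ v'_t\|_1\le
2\sum_{t<T}2b_{t+1}\,\frac4{a_{t+1}}\le\frac6r .
\end{equation}

\step{Step 2. The decomposition $w=\psi+\phi$.}
For $t<T$, put $x_t=w_t+2\sum_{s>t}w_s$, so that $\|x_t\|_1\le2/a_t$.
Let $\hat x_t$ be an approximant of $x_t$ from Proposition
\ref{prop:net}, with $m=m_t=g_t^2/a_t^2$ and $\tau=2a_t/g_t^2$. Put
\[
Y_t=(\hat x_t,\hat x_{t+1},\dots,\hat x_{T-1}).
\]
By (\ref{scale}) and (\ref{ab}), $\omega(m_s)\le4g_s^22^{-s^2}c$. So the
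number $K_t$ of values of $Y_t$ satisfies
\begin{equation}\label{Kt}
b_{t+1}^2\log K_t\le20c\,g_{t+1}^{4r}\sum_{s\ge t}g_s^42^{-s^2}
\le C_r4^{-t}c .
\end{equation}
Define
\[
\psi_t=\E[w_t\mid Y_t]\quad(t<T),\qquad\psi_T=0,\qquad\phi_t=w_t-\psi_t,
\]
and let $\psi=\sum_t\psi_t$ and $\phi=\sum_t\phi_t$. We have
$\|\psi_t\|_2\le1$, $\|\psi_t\|_1\le1/a_t$ and, for $t<T$,
$\|\psi_t\|_\infty\le b_{t+1}$. The vectors $\phi_t$ obey these bounds
with an extra factor $2$. Since $[\psi_t,\phi_t]=0$ for every $t$,
(\ref{cross}) gives
\begin{equation}\label{F1}
[\psi,\phi]\approx0 .
\end{equation}

Next, expand
\[
\langle\phi,H\phi\rangle=\langle w_T,Hw_T\rangle+
\sum_{t<T}\Big\langle\phi_t,H\Big(\phi_t+2\sum_{s>t}\phi_s\Big)\Big\rangle .
\]
The first term is at most $M/a_T^2\le1/r$ in absolute value. The vector
$\phi_t+2\sum_{s>t}\phi_s$ differs from $x_t-\hat x_t$ by a function of
$Y_t$, and $\E[\phi_t\mid Y_t]=0$. So the $t$-th term has expectation
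$[\phi_t,H(x_t-\hat x_t)]$. By Proposition \ref{prop:net}, this is at
most $4/g_t^2+4/g_t$ in absolute value. Summing over $t$, we get
\begin{equation}\label{F2}
[\phi,H\phi]\approx0 .
\end{equation}

We also need a moment bound. Let $V_t=\E[\|w_t\|_2^2\mid Y_t]$ for
$t<T$. If $s\le t$, then $Y_s$ determines $V_t$. Therefore
\[
\E\Big(\sum_tV_t\Big)^2\le2\sum_t\E\Big[V_t\sum_{s\le t}\|w_s\|_2^2\Big]
\le2\sum_t\E V_t\le2 .
\]
By (\ref{cross}) and Jensen's inequality,
$\|\psi\|_2^2\le\sum_tV_t+6/r$. Thus
\begin{equation}\label{mom}
\sum_t\E\|\psi_t\|_2^2\le1,\qquad\E\|\psi\|_2^4\le C .
\end{equation}

\step{Step 3. The vector $\psi$ does not anticipate $\Omega$.}
Put $\Psi_t=\sum_{s\ge t}\psi_s$. For $t<T$, let $J_t$ be the set of
coordinates at which $\Psi_{t+1}$ exceeds $b_{t+1}$ in absolute value.
This set is determined by $Y_t$. Since $\|\Psi_{t+1}\|_1\le2/a_{t+1}$,
\begin{equation}\label{Jt}
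|J_t|\le\frac2{g_{t+1}b_{t+1}^2},\qquad
\|(\Psi_{t+1})_{J_t^c}\|_2^2\le\frac2{g_{t+1}} .
\end{equation}
Let $Z_t=(Y_t,\Omega\cap J_t)$ and let $D_t$ be its number of values.
Put
\[
\varepsilon_t=b_{t+1}\Big(\sqrt{2\log(D_t/\Pr(\cE))}+2\Big).
\]
We have $\log D_t\le\log K_t+2/(g_{t+1}b_{t+1}^2)$ and
$\log(1/\Pr(\cE))\le2M^{-1/2}$. By (\ref{bT}), (\ref{Kt}) and $M\le rc$,
\begin{equation}\label{eps}
\sum_{t<T}\varepsilon_t\le C_r\sqrt c+2r^{-1/2}+C_rM^{1/8}
\le2r^{-1/2}+C_rc^{1/8}.
\end{equation}

For a fixed value of $Z_t$, the functions
$\xi\mapsto\pm\sum_j\xi_j\psi_{t,j}^2$ are linear and
$b_{t+1}$-Lipschitz, and have unconditional mean zero. Proposition
\ref{prop:cond} gives $|[\psi_t,\Delta\psi_t]|\le\varepsilon_t$. With
(\ref{cross}) and (\ref{eps}), this yields
\begin{equation}\label{F3}
[\psi,\Delta\psi]\approx0 .
\end{equation}

We now show that $H\Delta\psi$ is nearly orthogonal to sparse vectors.
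Put $S_t=H\Delta\Psi_t$ and $S_t'=H\Delta(\Psi_{t+1})_{J_t}$. The vector
$S'_t$ is determined by $Z_t$, and
$\|S_{t+1}-S'_t\|_2\le L\sqrt{2/g_{t+1}}$ by (\ref{Jt}). Let $W$ be the
function of Proposition \ref{prop:W}. For a fixed value of $Z_t$, the
function
\[
\xi\mapsto W\big(S'_t+H(\xi\circ\psi_t)\big)
\]
is convex and $Lb_{t+1}$-Lipschitz. By (\ref{W1}), its unconditional
mean is at most $W(S_t')+\sqrt c\,\|\psi_t\|_2^2$. Apply Proposition
\ref{prop:cond}, and use the Lipschitz property of $W$ twice to pass
between $S'_t$ and $S_{t+1}$. This gives
\[
\E W(S_t)\le\E W(S_{t+1})+\sqrt c\,\E\|\psi_t\|_2^2+L\varepsilon_t
+2L\sqrt{2/g_{t+1}} .
\]
Sum over $t<T$, noting that $S_T=0$ and $S_0=H\Delta\psi$. By
(\ref{W2}), (\ref{mom}) and (\ref{eps}), the random variable
\[
N=\sup\big\{\langle v,H\Delta\psi\rangle:\|v\|_1\le\sqrt k,\ \|v\|_2\le1\big\}
\]
satisfies $\E N\le Cr^{-1/2}+C_rc^{1/8}$.

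Let $Q=2+\|\psi\|_2$. Each $v\in\{w,\psi,\Delta\psi\}$ has
$\|v\|_1\le2\sqrt k$ and $\|v\|_2\le Q$, so
$|\langle v,H\Delta\psi\rangle|\le QN$. Also $0\le N\le LQ$. By the
Cauchy--Schwarz inequality, $\E\,QN\le(\E N)^{1/2}(L\,\E Q^3)^{1/2}$.
Hence (\ref{mom}) gives
\begin{equation}\label{F4}
[v,H\Delta\psi]\approx0\qquad\mbox{for }v\in\{w,\psi,\Delta\psi\}.
\end{equation}

\step{Step 4. Reduction to two dimensions.}
Put $B=\psi/\rho$ and $A=w-B_\Omega=\phi-\Delta B$. Both $w$ and $A$ are
on $\Omega$. By (\ref{F1}) and (\ref{F3}),
\[
[w,B_\Omega]=[w,B]\approx\rho[B,B],\qquad
[B_\Omega,B_\Omega]=[B,\rho B+\Delta B]\approx\rho[B,B].
\]
It follows that
\begin{equation}\label{G1}
[A,B]=[A,B_\Omega]\approx0,\qquad[w,w]\approx[A,A]+\rho[B,B].
\end{equation}
Since $A=\phi-\Delta B$ and $A+\rho B=w-\Delta B$, (\ref{F2}) and
(\ref{F4}) give
\begin{equation}\label{G2}
[A,HA]\approx0,\qquad[w,Hw]\approx2\rho[A,HB]+\rho^2[B,HB].
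\end{equation}

Let $\Gamma=L-1$. The numbers $\nu_\pm=\mu_\pm-1$ are the roots of
\[
q(\nu)=\nu^2-\rho(\Gamma-1)\nu-\rho\Gamma .
\]
Since $q(-\rho)=q(\rho\Gamma)=\rho\Gamma(\rho-1)<0$, we have
$\nu_-<-\rho$ and $\nu_+>\rho\Gamma$. For either root $\nu$, the numbers
\[
\alpha_1=\rho\nu(\nu+\rho)/L,\qquad\alpha_2=\rho\nu(\nu-\rho\Gamma)/L
\]
are therefore positive. They satisfy
\[
\alpha_1-\alpha_2=\rho^2\nu,\qquad\Gamma\alpha_1+\alpha_2=\rho\nu^2,\qquad
\alpha_1/\Gamma+\alpha_2=\rho^2 .
\]
Put $X_1=B+\nu A/(\rho\Gamma)$ and $X_2=B-\nu A/\rho$. Using
$-I\preceq H\preceq\Gamma I$, and then (\ref{G1}) and (\ref{G2}), we
obtain
\begin{eqnarray*}
0&\le&\alpha_1[X_1,(\Gamma I-H)X_1]+\alpha_2[X_2,(I+H)X_2]\\
&\approx&\nu^2\big([A,A]+\rho[B,B]\big)-\nu\big(2\rho[A,HB]+\rho^2[B,HB]\big)\\
&\approx&\nu\big(\nu[w,w]-[w,Hw]\big).
\end{eqnarray*}
Take $\nu=\nu_+>0$ and then $\nu=\nu_-<0$. Together with (\ref{uw}),
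this places $[u,Gu]$ in $[\mu_-,\mu_+]$ up to an error
$Cr^{-1/4}+C_rc^{1/16}$, as required. \qed

\medskip
The constants cannot be improved, however small the linear sparsity.

\begin{prop}\label{prop:sharp}
Let $L\ge2$ be an integer. For $n=2^d$ with $d$ even and large, there is
a union $F$ of $L$ orthonormal bases of $\R^n$, with coherence
$n^{-1/2}$, that has the following property. For all fixed $c,\eta>0$
and $0<\rho<1$, with probability tending to one there are $cn$-sparse
unit vectors $u_\pm$ on $\Omega$ with
$|\,\|Fu_\pm\|_2^2-\mu_\pm|\le\eta$.
\end{prop}

The construction is given in the Appendix.

\rem
\begin{enumerate}
\item For $L=2$ we have $\mu_\pm=1\pm\sqrt\rho$, so
$\delta_k(F_\Omega)\le\sqrt\rho+\eta$ at linear sparsity. This covers
every pair of real mutually unbiased bases and the real Paley
equiangular tight frames. For general $L$,
\[
\mu_-\ge\frac{1-\rho}{2+\rho(L-2)}>0,
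\]
so for small $\eta$ a scalar multiple of $F_\Omega$ has $\delta_k$
bounded away from one.

\item Results on random submatrices such as \cite{BT,Tropp} show that
$F_\Omega$ is well conditioned as a whole, which requires
$|\Omega|\le n$. Theorem \ref{thm:main} allows $|\Omega|$ to be any
fixed fraction of $p$, so $F_\Omega$ can be almost as underdetermined as
$F$.
\end{enumerate}

\subsection*{Random submatrices of orthogonal matrices}

Let $U$ be a $p\times p$ Walsh--Hadamard matrix, and keep a random fixed
proportion of its rows. With high probability these rows miss some coset
of a subspace of ${\mathbb F}_2^{\log_2p}$ of any prescribed size. The
transform of the indicator of that coset lies in the kernel of the
submatrix. Thus the kernel contains $o(p)$-sparse vectors. This is the
obstruction behind the logarithms in \cite{Tal,GMPT,BLLMR}. It
disappears when a few columns are deleted as well.

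\begin{thm}\label{thm:orth}
Let $K\ge1$ and $\alpha,\rho\in(0,1)$, and put
$\mu=1-\sqrt{\max\{\rho,1-\alpha\}}$. There is $c=c(K,\alpha,\rho)>0$
with the following property. Let $U\in\R^{p\times p}$ be orthogonal with
$|U_{ij}|\le K/\sqrt p$. Let $R$ contain each row index with probability
$\alpha$, and let $\Omega$ contain each column index with probability
$\rho$, all independently. With probability tending to one as
$p\to\infty$, every $cp$-sparse $x$ on $\Omega$ obeys
\[
\frac{\alpha\mu}4\|x\|_2^2\le\|(Ux)_R\|_2^2\le\|x\|_2^2 .
\]
\end{thm}

\pf{Theorem \ref{thm:orth}}
The upper bound is clear. Apply Theorem \ref{thm:main} to $F=[I,\,U]$,
with $L=2$ and retention probability $\max\{\rho,1-\alpha\}$. We may
couple the retained set so that it contains $R^c$ in the first block and
$\Omega$ in the second. This gives $c_1>0$ such that, with high
probability, $\|Fu\|_2^2\ge\frac34\mu\|u\|_2^2$ for all $c_1p$-sparse
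$u$ supported on these two sets.

Let $x$ be a $cp$-sparse unit vector on $\Omega$, where $c\le c_1/2$,
and put $v=Ux$ and $\theta^2=2/(c_1p)$. The set
$J=\{j\notin R:|v_j|>\theta\}$ has at most $c_1p/2$ elements. Taking
$u=(-v_J,x)$ gives
\[
\tfrac34\mu\le\|v_R\|_2^2+g(x),\qquad g(x)=\sum_j\min\{v_j^2,\theta^2\}.
\]
Let $g_R(x)\le\|v_R\|_2^2$ be the same sum restricted to $R$, and put
$\zeta=\alpha\mu/20$. For fixed $x$, Hoeffding's inequality gives
\[
\Pr\big(g_R(x)<\alpha g(x)-\zeta\big)\le\exp(-\zeta^2c_1^2p/2).
\]
Both $g$ and $g_R$ are $2$-Lipschitz on the unit ball. The $cp$-sparse
unit vectors have a $\zeta$-net of size at most $(3e/(c\zeta))^{cp}$.
For small $c$, a union bound shows that with high probability
$g_R\ge\alpha g-5\zeta$ at all of them. Then
$\frac34\mu\le(2\|v_R\|_2^2+5\zeta)/\alpha$, which is the lower bound.
\qed

\section{Exact Recovery in the Noiseless Case}\label{sec:noiseless}

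We now draw consequences for $\ell_1$ minimization. From here on the
sensing matrix is $F_\Omega$. The signal $\beta$ is an arbitrary vector
on $\Omega$, which may depend on $\Omega$. The programs $(P)$, $(P_1)$
and $(DS)$ are formed with $F_\Omega$. We write $h=\hat\beta-\beta$ and
use the standard fact \cite{CXZ} that
$\|\hat\beta\|_1\le\|\beta\|_1$ implies
\begin{equation}\label{cone}
\|h\|_1\le2\|h_{\max(k)}\|_1+2\|\beta_{-\max(k)}\|_1 .
\end{equation}

\begin{thm}\label{thm:kashin}
Let $\|F\|^2\le L$ and $M=K/\sqrt p$. There is $C_0=C_0(K,L,\rho)$ such
that, with probability at least $1-\exp(-M^{-1/2})$, every $v$ on
$\Omega$ obeys
\begin{equation}\label{kashin}
\|v\|_2\le C_0\big(\|Fv\|_2+p^{-1/2}\|v\|_1\big).
\end{equation}
On this event, if $k\le p/(16C_0^2)$ and $y=F\beta$, every solution of
$(P)$ satisfies
\[
\|\hat\beta-\beta\|_2\le k^{-1/2}\|\beta_{-\max(k)}\|_1 .
\]
In particular, all $k$-sparse signals are recovered exactly.
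\end{thm}

\pf{Theorem \ref{thm:kashin}}
Apply Theorem \ref{thm:main} with $\eta=\mu_-/2$, and let
$s=\lfloor c'p\rfloor$. We may assume $s\ge1$, since (\ref{kashin}) is
trivial for bounded $p$. Then
\[
\sqrt{\mu_-/2}\,\|v_{\max(s)}\|_2\le\|Fv\|_2+\sqrt L\,\|v_{-\max(s)}\|_2,
\qquad\|v_{-\max(s)}\|_2\le\|v\|_1/\sqrt s .
\]
This proves (\ref{kashin}). Insert (\ref{cone}) into (\ref{kashin}), and
use $\|h_{\max(k)}\|_1\le\sqrt k\|h\|_2$ and
$4C_0\sqrt k\le\sqrt p$. We obtain
\begin{equation}\label{l2}
\|h\|_2\le2C_0\|Fh\|_2+k^{-1/2}\|\beta_{-\max(k)}\|_1 .
\end{equation}
For $(P)$ we have $Fh=0$. \qed

\medskip
Inequality (\ref{kashin}) says that the $\ell_1$ and $\ell_2$ norms are
equivalent, after scaling, on the kernel of $F_\Omega$. This is the
conclusion of Kashin's theorem \cite{Kashin}. The same proof applies to
the submatrices in Theorem \ref{thm:orth}. For the Walsh--Hadamard
matrix, they use $O(p)$ random bits and can be applied in $O(p\log p)$
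operations.

The next theorem makes no assumption on $\|F\|$.

\begin{thm}\label{thm:general}
There is an absolute constant $c>0$ with the following property. Suppose
that $M\le1/8$ and that $1\le k\le p$ satisfies
\begin{equation}\label{gencond}
kM^2\log^2(e^2p/k)\le c\,(1-\rho)^2\log(1/\rho).
\end{equation}
Then, with probability at least $1-2\rho^{c/M}$, every $v$ on $\Omega$
obeys
\begin{equation}\label{nsp}
\|v_{\max(k)}\|_1\le\frac14\|v\|_1+8\sqrt{\frac k{1-\rho}}\;\|Fv\|_2 .
\end{equation}
On this event, if $y=F\beta$, every solution of $(P)$ satisfies
$\|\hat\beta-\beta\|_1\le4\|\beta_{-\max(k)}\|_1$.
\end{thm}

\pf{Theorem \ref{thm:general}}
Let $q=(1+\rho)/2$ and
\[
d=q\log\frac q\rho+(1-q)\log\frac{1-q}{1-\rho}.
\]
The ratio $d/\log(1/\rho)$ is positive and continuous on $(0,1)$, with
limits $1/2$ and $(1-\log2)/2$ at the endpoints. So
$d\ge c_0\log(1/\rho)$ for an absolute constant $c_0>0$.

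\medskip\noindent
{\bf Claim.} Let $s\ge1$ be an integer and suppose
$5m\,\omega(m)\le sd/2$. With probability at least $1-e^{-sd/2}$, every
$v$ on $\Omega$ obeys
\begin{equation}\label{tail}
(1-\rho)\|v_{-\max(s)}\|_2^2\le4\|Fv\|_2^2+10\|v\|_1^2/m .
\end{equation}

Suppose not. For each outcome where (\ref{tail}) fails, select a
violating $v$ with $\|v\|_1=1$, and an approximant $\hat v$ from
Proposition \ref{prop:net} with $\tau=1/m$. By the pigeonhole principle,
there is an event $\cE$ with $\Pr(\cE)>e^{-sd}$ on which (\ref{tail})
fails and $\hat v$ is constant. Let $\E$ denote expectation conditional
on $\cE$, and put $\phi=v-\E v$. Then
$\E\langle\phi,H\phi\rangle=\E\langle\phi,H(v-\hat v)\rangle$, and
\[
|\langle\phi,H(v-\hat v)\rangle|\le\frac2m+\frac{\|\phi\|_2}{\sqrt m}
\le\frac5{2m}+\frac12\|\phi\|_2^2 .
\]
Consequently,
\begin{equation}\label{var}
\E\|Fv\|_2^2\ge\E\|F\phi\|_2^2\ge\frac12\E\|\phi\|_2^2-\frac5{2m}.
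\end{equation}

Let $J=\{j:\Pr(j\in\Omega\mid\cE)>q\}$. If $J$ contained $s$ indices,
Jensen's inequality applied to the number of them in $\Omega$ would give
\[
e^{\theta sq}\le(1-\rho+\rho e^\theta)^s/\Pr(\cE)\qquad
\mbox{for all }\theta>0 .
\]
The best $\theta$ yields $\Pr(\cE)\le e^{-sd}$. So $|J|<s$. For
$j\notin J$ we have $(\E v_j)^2\le q\,\E v_j^2$, because $v_j=0$ off
$\Omega$. Hence
\[
\E\|\phi\|_2^2\ge\frac{1-\rho}2\,\E\|v_{J^c}\|_2^2
\ge\frac{1-\rho}2\,\E\|v_{-\max(s)}\|_2^2 .
\]
With (\ref{var}), this shows that (\ref{tail}) holds in conditional
expectation. This contradiction proves the claim.

Let $s_0=\lfloor1/(8M)\rfloor\ge1/(16M)$, and let $\Lambda$ be a large
absolute constant. For each $s=2^is_0<k$, where $i\ge0$, apply the claim
with
\[
m=\Lambda(1-\rho)^{-1}k^{1/4}s^{3/4}.
\]
By (\ref{scale}),
$5m\,\omega(m)\le20\Lambda^2(1-\rho)^{-2}s\,\omega(k)$. This is at most
$sd/2$ if $c$ is small. The probability that one of these applications
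fails is at most
\[
\min\Big\{1,\sum_{i\ge0}e^{-2^is_0d/2}\Big\}\le2e^{-s_0d/2}\le2\rho^{c/M}.
\]
If none fails, the entries of $v$ with ranks in $(s,2s]$ have $\ell_1$
norm at most
\[
\sqrt s\,\|v_{-\max(s)}\|_2\le
2\sqrt{\frac s{1-\rho}}\,\|Fv\|_2+\sqrt{\frac{10}\Lambda}\,
\Big(\frac sk\Big)^{1/8}\|v\|_1 .
\]
For large $\Lambda$, the sum over $s$ is at most
$6.9\sqrt{k/(1-\rho)}\,\|Fv\|_2+\|v\|_1/8$.

It remains to bound the largest $s'=\min\{k,s_0\}$ entries. Let $x$ be
the sign vector of $v_{\max(s')}$. Then $\|Fx\|_2^2\le9k/8$ and
$|\langle x,Hv\rangle|\le\|v\|_1/8$, so
\[
\|v_{\max(s')}\|_1=\langle Fx,Fv\rangle-\langle x,Hv\rangle
\le1.1\sqrt k\,\|Fv\|_2+\|v\|_1/8 .
\]
Adding the two bounds proves (\ref{nsp}). Together with (\ref{cone}), it
gives
\begin{equation}\label{l1}
\|h\|_1\le32\sqrt{\frac k{1-\rho}}\;\|Fh\|_2+4\|\beta_{-\max(k)}\|_1,
\end{equation}
and the last assertion follows. \qed

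\rem
\begin{enumerate}
\item Let $M=K/\sqrt n$ and $p\ge2n$, and take $\rho=(n/p)^a$ for a
fixed $0<a<1$. About $p'=n(p/n)^{1-a}$ columns remain, and
(\ref{gencond}) holds for
\[
k\le c(K,a)\,n/\log(ep'/n).
\]
This order is optimal. If $(P)$ recovers all $k$-sparse vectors for some
$n\times p'$ matrix, then $k\le Cn/\log(ep'/n)$ \cite{FPRU}. For
example, a random set of $n^{1.99}$ columns of a Kerdock frame
\cite{CCKS} recovers all signals of sparsity $cn/\log n$.

\item For fixed $\rho$ and $M=K/\sqrt n$, the theorem gives sparsity of
order $n/\log^2(ep/n)$. We do not know whether the square can be removed
when $\rho$ is fixed and $p/n\to\infty$.

\item Theorem \ref{thm:general} is stated in $\ell_1$ for a reason. For
fixed $\rho$, $\mu_-\to0$ as $L\to\infty$. By Proposition
\ref{prop:sharp}, the lower restricted eigenvalue at linear sparsity
cannot be bounded below independently of $L$.
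\end{enumerate}

\section{Recovery in Bounded Error}\label{sec:bounded}

The inequalities of the last section also give stability. In the next
theorem, $y=F\beta+z$ and $\beta$ is any vector on $\Omega$.

\begin{thm}\label{thm:bounded}
Let $\hat\beta^{\ell_2}$ solve $(P_1)$, where $\|z\|_2\le\epsilon$, and
let $\hat\beta^{DS}$ solve $(DS)$, where
$\|F_\Omega^Tz\|_\infty\le\lambda$. If (\ref{kashin}) holds and
$k\le p/(16C_0^2)$, then
\begin{eqnarray*}
\|\hat\beta^{\ell_2}-\beta\|_2&\le&4C_0\epsilon+k^{-1/2}\|\beta_{-\max(k)}\|_1,\\
\|\hat\beta^{DS}-\beta\|_2&\le&16C_0^2\sqrt k\,\lambda+4k^{-1/2}\|\beta_{-\max(k)}\|_1 .
\end{eqnarray*}
If (\ref{nsp}) holds, then with $k'=k/(1-\rho)$,
\begin{eqnarray*}
\|\hat\beta^{\ell_2}-\beta\|_1&\le&64\sqrt{k'}\,\epsilon+4\|\beta_{-\max(k)}\|_1,\\
\|\hat\beta^{DS}-\beta\|_1&\le&2048\,k'\lambda+8\|\beta_{-\max(k)}\|_1 .
\end{eqnarray*}
\end{thm}

\pf{Theorem \ref{thm:bounded}}
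The vector $\beta$ is feasible, so (\ref{l2}) and (\ref{l1}) apply under
the respective hypotheses. For $(P_1)$, use $\|Fh\|_2\le2\epsilon$. For
$(DS)$ we have $\|Fh\|_2^2\le2\lambda\|h\|_1$. Put
$X=\|h\|_2+k^{-1/2}\|\beta_{-\max(k)}\|_1$. Then $\|h\|_1\le2\sqrt kX$
by (\ref{cone}), and (\ref{l2}) gives
\[
X\le4C_0(\lambda\sqrt kX)^{1/2}+2k^{-1/2}\|\beta_{-\max(k)}\|_1 .
\]
The first term on the right is at most $X/2+8C_0^2\sqrt k\lambda$. In
the same way, the first term on the right of (\ref{l1}) is at most
$\|h\|_1/2+1024k'\lambda$. \qed

\section{Recovery in Gaussian Noise}\label{sec:gauss}

Finally, let $z\sim N(0,\sigma^2I_n)$ be independent of $\Omega$. Choose
$\lambda=\sigma\sqrt{2\log p}$ and $\epsilon=2\sigma\sqrt n$. Standard
Gaussian tail bounds give
\[
\Pr(\|F^Tz\|_\infty>\lambda)\le(\pi\log p)^{-1/2},\qquad
\Pr(\|z\|_2>\epsilon)\le e^{-n/2}.
\]
Theorem \ref{thm:bounded} therefore yields the following result.

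\begin{thm}\label{thm:gauss}
Suppose that $\Omega$ satisfies (\ref{kashin}) and $k\le p/(16C_0^2)$.
With probability at least $1-(\pi\log p)^{-1/2}-e^{-n/2}$ over the
noise, every $k$-sparse $\beta$ on $\Omega$ obeys
\[
\|\hat\beta^{DS}-\beta\|_2\le16C_0^2\,\sigma\sqrt{2k\log p},\qquad
\|\hat\beta^{\ell_2}-\beta\|_2\le8C_0\,\sigma\sqrt n .
\]
\end{thm}

\medskip\noindent
{\bf Remark.} These bounds have the same form as those of
\cite{CT07,CXZ}. When the conditions of \cite{CXZ} are verified through
the coherence, they require $k=O(\sqrt n)$. Here the bounds hold up to
$k$ proportional to $n$, with no randomness in the support or the signs
of $\beta$.

\section{Appendix}

\pf{Proposition \ref{prop:W}}
Define
\[
W_0(S)=M\sqrt k\,\log\Big(\frac1p\sum_j\cosh(S_j/M)\Big),\qquad
W(S)=\inf_{S'}\big\{W_0(S')+\|S-S'\|_2\big\}.
\]
The function $W_0$ is convex and nonnegative, and vanishes at $0$. So
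$W$ has the same properties and is $1$-Lipschitz.

Let $X=H(\xi\circ x)$. Hoeffding's lemma gives
$\E e^{\pm X_j/M}\le\exp(\|x\|_2^2/8)$. By Jensen's inequality,
\[
\E W_0(S'+X)\le W_0(S')+M\sqrt k\,\|x\|_2^2/8 .
\]
Now use $W(S+X)\le W_0(S'+X)+\|S-S'\|_2$ and take the infimum over $S'$.
This proves (\ref{W1}).

For (\ref{W2}), let $0<a=\|v\|_1\le\sqrt k$ and $\|v\|_2\le1$, and put
$\pi_j=|v_j|/a$. By Gibbs' inequality,
\[
\sum_j\pi_j\frac{|S'_j|}M\le\log\Big(\frac1p\sum_je^{|S'_j|/M}\Big)
+\sum_j\pi_j\log(p\pi_j).
\]
The last sum is at most $\log(p\sum_j\pi_j^2)\le\log(p/a^2)$. Since
$e^{|t|}\le2\cosh t$, and $a\log(e^2p/a^2)$ increases for $a^2\le p$,
\[
\langle v,S'\rangle\le W_0(S')+Ma\log(e^2p/a^2)\le W_0(S')+\sqrt{\omega(k)} .
\]
Add $\langle v,S-S'\rangle\le\|S-S'\|_2$ and take the infimum over $S'$.
\qed

\pf{Proposition \ref{prop:sharp}}
For even $d$ there are $2^{d-1}$ quadratic forms on ${\mathbb F}_2^d$
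whose pairwise differences are nondegenerate. Such a family is a Kerdock
set \cite{CCKS}. Take $L-1$ of them, $Q_1,\dots,Q_{L-1}$. Let $F$
consist of the standard basis and the vectors
\[
f_{l,y}(x)=n^{-1/2}(-1)^{Q_l(x)+y\cdot x},\qquad
1\le l<L,\quad y\in{\mathbb F}_2^d .
\]
This is a union of $L$ orthonormal bases with coherence $n^{-1/2}$.

Put $\Gamma=L-1$ and fix $j$ with $\Gamma2^{-j}<c/2$. If $d>Lj$, we can
choose $j$ independent vectors, one at a time, that are pairwise
orthogonal for the alternating forms of all the $Q_l$. Each $Q_l$ is
affine on every coset of their span $V$. With probability tending to
one, some coset of $V$ lies entirely in the part of $\Omega$ that
indexes the standard basis. Condition on that part of $\Omega$. Let
$A\in\R^p$ be the normalized indicator of the coset, and put $B=HA$.

The vector $B$ vanishes on the first block. On each other block it has
$n2^{-j}$ nonzero entries, all of size $(2^j/n)^{1/2}$. Also
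$\|B\|_2^2=\Gamma$ and $FB=\Gamma FA$. By the law of large numbers, in
probability,
\[
\|B_\Omega\|_2^2\to\rho\Gamma,\qquad\langle B,\Delta B\rangle\to0,\qquad
\|\Delta B\|_2^2\to\rho(1-\rho)\Gamma .
\]
Moreover $\langle\Delta B,H\Delta B\rangle$ has mean zero and variance
at most $2\Gamma^2/n$. Since $FB_\Omega=\rho\Gamma FA+F\Delta B$ and
$\langle FA,F\Delta B\rangle=\langle B,\Delta B\rangle$, we get
\[
\langle FA,FB_\Omega\rangle\to\rho\Gamma,\qquad
\|FB_\Omega\|_2^2\to\rho^2\Gamma^2+\rho(1-\rho)\Gamma .
\]
So the compression of $G$ to the orthonormal pair $A$,
$B_\Omega/\|B_\Omega\|_2$ converges to
\[
\left(\begin{array}{cc}1&\sqrt{\rho\Gamma}\\
\sqrt{\rho\Gamma}&1-\rho+\rho\Gamma\end{array}\right).
\]
This matrix has trace $2+\rho(L-2)$ and determinant $1-\rho$, so its
eigenvalues are $\mu_\pm$. For large $n$, every vector in the span of
the pair is on $\Omega$ and is $cn$-sparse. \qed

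\begin{thebibliography}{99}

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, Rounding
semidefinite programming hierarchies via global correlation, {\it Proc.
FOCS}, 2011.

\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S.
Rao, An improved lower bound for sparse reconstruction from subsampled
Walsh matrices, {\it Discrete Analysis}, 2023.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{Bourgain} J. Bourgain, An improved estimate in the restricted
isometry problem, {\it Geometric Aspects of Functional Analysis},
Springer, 2014.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D.
Kutzarova, Explicit constructions of RIP matrices and related problems,
{\it Duke Math. J.} 159 (2011).

\bibitem{BT} J. Bourgain and L. Tzafriri, Invertibility of ``large''
submatrices with applications to the geometry of Banach spaces and
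harmonic analysis, {\it Israel J. Math.} 57 (1987).

\bibitem{CWX} T. T. Cai, L. Wang and G. Xu, Stable recovery of sparse
signals and an oracle inequality, {\it IEEE Trans. Inform. Theory} 56
(2010).

\bibitem{CXZ} T. T. Cai, G. Xu and J. Zhang, On recovery of sparse
signals via $\ell_1$ minimization, {\it IEEE Trans. Inform. Theory} 55
(2009); arXiv:0805.0149.

\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J.
Seidel, ${\mathbb Z}_4$-Kerdock codes, orthogonal spreads, and extremal
Euclidean line-sets, {\it Proc. London Math. Soc.} 75 (1997).

\bibitem{CP} E. J. Cand\`es and Y. Plan, Near-ideal model selection by
$\ell_1$ minimization, {\it Ann. Statist.} 37 (2009).

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear
programming, {\it IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{CT07} E. J. Cand\`es and T. Tao, The Dantzig selector:
statistical estimation when $p$ is much larger than $n$, {\it Ann.
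Statist.} 35 (2007).

\bibitem{Carl} B. Carl, Inequalities of Bernstein--Jackson-type and the
degree of compactness of operators in Banach spaces, {\it Ann. Inst.
Fourier} 35 (1985).

\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear
sparsity guarantee on random supports for subsampled unitary matrices,
arXiv:2612.01557.

\bibitem{DET} D. L. Donoho, M. Elad and V. N. Temlyakov, Stable recovery
of sparse overcomplete representations in the presence of noise, {\it
IEEE Trans. Inform. Theory} 52 (2006).

\bibitem{FMT} M. Fickus, D. G. Mixon and J. C. Tremain, Steiner
equiangular tight frames, {\it Linear Algebra Appl.} 436 (2012).

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The
Gelfand widths of $\ell_p$-balls for $0<p\le1$, {\it J. Complexity} 26
(2010).

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N.
Tomczak-Jaegermann, Majorizing measures and proportional subsets of
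bounded orthonormal systems, {\it Rev. Mat. Iberoam.} 24 (2008).

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of
subsampled Fourier matrices, {\it Proc. SODA}, 2016.

\bibitem{Kashin} B. S. Kashin, Diameters of some finite-dimensional sets
and classes of smooth functions, {\it Izv. Akad. Nauk SSSR Ser. Mat.} 41
(1977).

\bibitem{KW} D. J. Kleitman and K. J. Winston, On the number of graphs
without 4-cycles, {\it Discrete Math.} 41 (1982).

\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted
isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

\bibitem{Proj} A projection criterion for Gaussian phase transitions in
basis pursuit, arXiv:2612.44452.

\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from
Fourier and Gaussian measurements, {\it Comm. Pure Appl. Math.} 61
(2008).

\bibitem{Tal} M. Talagrand, Selecting a proportion of characters, {\it
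Israel J. Math.} 108 (1998).

\bibitem{Tropp} J. A. Tropp, On the conditioning of random
subdictionaries, {\it Appl. Comput. Harmon. Anal.} 25 (2008).

\end{thebibliography}

\end{document}
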